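# Short convergence proofs for distributed algorithms solving convex feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Jing and Wang proposed distributed subgradient and projection algorithms for convex feasibility problems (CFPs) over directed graphs. Their main result is that all agents converge to a common feasible point. It is stated for continuous time with a fixed graph, for continuous time with a time-varying graph, and for discrete time. This paper gives short, self-contained proofs in all three settings. Each proof uses one inequality for a weighted sum of squared distances twice: first centered at a solution, then centered at a cluster point of the trajectory. No convergence result for linear consensus systems is needed. No hypothesis is added, and in the last two settings some are removed.

**Index Terms.** Multi-agent systems; Consensus; Convex feasibility; Fejér monotonicity; Subgradient.

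## I. Introduction

Many tasks of a multi-agent system (MAS) require the agents to agree on a point that satisfies constraints held separately by each of them. Without constraints this is the consensus problem, whose solvability depends on the communication graph. Quadratic disagreement functions for balanced directed graphs were used in [2]. For time-varying graphs with reciprocal interactions, agreement was related in [3], [4] to the edges whose weights have infinite integral.

Set constraints are usually treated by projection. In [5], a projected consensus iteration was analyzed through products of doubly stochastic matrices. In [6], double stochasticity was removed by means of weighted quadratic Lyapunov functions. A continuous-time algorithm was given in [7]. Its analysis was streamlined in [8], using a dichotomy theory for Laplacian differential inequalities with bounded weights and a robust consensus theorem. These works cover some unbalanced time-varying graphs that are not considered here, but their algorithms have no subgradient term. A convex-analytic treatment of switching undirected graphs was given in [9].

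Convex inequalities were treated in [10] with a vanishing subgradient gain. In [1], Lu, Jing and Wang treated inequalities and set constraints together, with a constant gain in continuous time and two independent step sizes in discrete time. Their proofs regard the constraint terms as a vanishing input to a linear consensus system, and so require a stability theory for that system. We know of no simpler published proof of their theorems in full.

In this paper the linear system is never analyzed separately. The contributions are as follows.

(1) For a fixed graph, [1, Theorem 3] is proved in one paragraph from a dissipation inequality. The Laplacian spectrum, Schur triangularization, convolution limits and perturbed-consensus proposition used in [1] are all avoided.

(2) For a time-varying graph, [1, Theorem 4] is proved without the transition-matrix estimate that [1] takes from [10], and that rests in turn on [4]. The hypothesis that the constraint terms tend to zero is removed, and the connectivity hypothesis is weakened.

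(3) In discrete time, [1, Theorem 5] is proved in the same way, without eigenvalue conditions and without square summability of the projection step sizes.

The proof of (1) follows the classical Fejér–Opial pattern [11], [12]: find a cluster point that is a solution, and center the Lyapunov function there. The quadratic identities we use are also standard; see [2], and [6, Lemma 2], which builds on work of Touri. In (2) and (3), a cluster point that is a solution is not directly available. We therefore center the Lyapunov function at a cluster point that is *not yet known to be a solution*. Near that point the resulting error is bounded by the dissipation, whose total is already known to be finite. We have not found this step in the works above. The general idea that a stable cluster point captures a trajectory is old; see the capture theorem in [13] and [14, Lemma 4.2].

Section II collects the preliminaries. Sections III and IV treat continuous and discrete time. Section V specializes to linear inequalities, and Section VI concludes.

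**Notation:** $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm, $\mathbf 1_n$ is the vector of $n$ ones, and $c^+=\max(c,0)$, taken entrywise for vectors. Agent indices run over $\{1,\dots,n\}$. The time argument is omitted when it is clear.

## II. Preliminaries and problem formulation

### A. Graph theory

The communication graph has weights $a_{ij}\ge0$, and $(j,i)$ is an edge when $a_{ij}>0$. Self-weights do not affect the algorithms, so we take $a_{ii}=0$. The Laplacian $L$ is defined by $(Lc)_i=\sum_j a_{ij}(c_i-c_j)$. Thus $w^TL=0$ means that

$$\sum_{i,j}w_ia_{ij}(c_j-c_i)=0\qquad\text{for all }c\in\mathbb R^n. \tag{1}$$

We call $w$ a *balancing vector* if it satisfies (1) and has positive entries summing to one. A graph is *balanced* if $\sum_ja_{ij}=\sum_ja_{ji}$ for every $i$. In that case $\mathbf 1_n/n$ is a balancing vector. The following fact is well known.

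**Lemma 1.** A strongly connected graph has a balancing vector.

*Proof.* Since $L\mathbf 1_n=0$, there is $v\ne0$ with $v^TL=0$, that is, $v_j\sum_ka_{jk}=\sum_iv_ia_{ij}$ for each $j$. Then $w_j=|v_j|$ satisfies $w_j\sum_ka_{jk}\le\sum_iw_ia_{ij}$. The two sides have the same sum over $j$, so equality holds for every $j$, and $w^TL=0$. If $w_j=0$, this equality gives $w_i=0$ for every edge $(j,i)$, and strong connectivity would force $w=0$. Hence all entries are positive, and we normalize. ∎

### B. Convex analysis

Let $g:\mathbb R^m\to\mathbb R$ be convex. Then $g^+$ is convex and continuous. By definition, $s$ belongs to the subdifferential $\partial g^+(y)$ if

$$\langle s,y-z\rangle\ge g^+(y)-g^+(z)\qquad\text{for all }z. \tag{2}$$

The projection $P$ onto a non-empty closed convex set $\Omega$ satisfies

$$\langle y-Py,\,y-z\rangle\ge\|y-Py\|^2\qquad\text{for all }z\in\Omega. \tag{3}$$

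Indeed, $\|y-Py-\theta(z-Py)\|^2$ is minimized over $\theta\in[0,1]$ at $\theta=0$. Differentiating there gives $\langle y-Py,Py-z\rangle\ge0$, which is (3).

### C. Problem formulation

Agent $i$ has a state $x_i(t)\in\mathbb R^m$, a convex function $g_i:\mathbb R^m\to\mathbb R$ and a closed convex set $X_i$. The CFP asks for a point of

$$\mathbf X^*=\{z\in X: g_i(z)\le0\text{ for all }i\},\qquad X=\bigcap_iX_i .$$

As in [1], the following holds throughout.

**Assumption 1.** $\mathbf X^*\neq\emptyset$.

We say that the MAS *solves the CFP* if every trajectory satisfies $x_i(t)\to x^*$ for all $i$, with a common limit $x^*\in\mathbf X^*$ that may depend on the trajectory.

Let $P_i$ be the projection onto $X_i$, and put

$$d_i(y)=\|y-P_iy\|,\qquad f_i(y)=d_i(y)^2+g_i^+(y).$$

Each $f_i$ is continuous and non-negative, and $\mathbf X^*$ is the set of their common zeros. For a balancing vector $w$ and a tuple $\mathbf p=(p_1,\dots,p_n)$ of points in $\mathbb R^m$, define

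$$V_{\mathbf p}(t)=\sum_iw_i\|x_i(t)-p_i\|^2 .$$

We write $V_z$ when every $p_i$ equals $z$.

## III. Continuous-time distributed algorithm for solving CFPs

The continuous-time algorithm of [1] is

$$\dot x_i=\sum_ja_{ij}(t)(x_j-x_i)+\phi_i,\qquad \phi_i=-\tau\,(x_i-P_ix_i+s_i),\qquad s_i\in\partial g_i^+(x_i), \tag{4}$$

where $\tau>0$ and the weights are locally integrable. A trajectory is a locally absolutely continuous function on $[0,\infty)$ that satisfies (4) almost everywhere for some choice of subgradients $s_i(t)$. This includes the particular choice made in [1], whether solutions are understood in the sense of Carathéodory or of Filippov. Neither the weights nor the subgradients are assumed bounded.

**Lemma 2.** Let $w$ be a balancing vector at all times, and let $f_i(p_i)=0$ for all $i$. With $e_i=x_i-p_i$, almost everywhere

$$\dot V_{\mathbf p}\le-\sum_{i,j}w_ia_{ij}\|e_j-e_i\|^2-2\tau\sum_iw_if_i(x_i)+2\sum_{i,j}w_ia_{ij}\langle e_i,p_j-p_i\rangle . \tag{5}$$

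*Proof.* We have $\dot V_{\mathbf p}=2\sum_iw_i\langle e_i,\dot x_i\rangle$. By (2) and (3), $\langle e_i,\phi_i\rangle\le-\tau f_i(x_i)$. Also

$$2\langle e_i,x_j-x_i\rangle=\big(\|e_j\|^2-\|e_i\|^2\big)-\|e_j-e_i\|^2+2\langle e_i,p_j-p_i\rangle .$$

Multiply by $w_ia_{ij}$ and sum. The terms in parentheses cancel by (1). ∎

When every $p_i$ equals a point $z\in\mathbf X^*$, inequality (5) reads

$$\dot V_z\le-D(t),\qquad D(t):=\sum_{i,j}w_ia_{ij}\|x_j-x_i\|^2+2\tau\sum_iw_if_i(x_i). \tag{6}$$

Thus $V_z$ is non-increasing, the trajectory is bounded, and $\int_0^\infty D\,dt\le V_z(0)<\infty$.

### A. Convergence under a fixed graph

**Theorem 1** ([1, Theorem 3]). If the graph is fixed and strongly connected, then MAS (4) solves the CFP.

*Proof.* Take $w$ from Lemma 1. Since $D$ is integrable and the trajectory is bounded, there are times $t_k\to\infty$ such that $D(t_k)\to0$ and each $x_i(t_k)$ converges to some $p_i$. Passing to the limit in $D(t_k)$ gives $p_i=p_j$ on every edge and $f_i(p_i)=0$ for every $i$. Hence all the $p_i$ equal one point $x^*\in\mathbf X^*$. By (6), $V_{x^*}$ is non-increasing. It tends to zero along $t_k$, so it tends to zero. ∎

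**Remark 1.** The first sum in $D$ is computed in [1] but then discarded. Consensus is recovered there from the claim that $\phi_i\to0$, which is inferred from $f_i(x_i)\to0$. That inference needs a further argument: for $g(y)=y$, the subgradient of $g^+$ equals $1$ at arbitrarily small $y>0$. Keeping the first sum makes the claim unnecessary.

### B. Convergence under a time-varying graph

**Assumption 2.** The graph is balanced at all times.

**Assumption 3.** The pairs $(j,i)$ with $\int_0^\infty a_{ij}\,dt=\infty$ form a connected graph when directions are ignored.

In [1], the pairs with $\int_t^{t+T}a_{ij}\,ds\ge\delta$ for all $t\ge0$ are required to form a strongly connected graph, for some $\delta,T>0$. This implies Assumption 3.

The next lemma serves both here and in Section IV.

**Lemma 3.** Let $V(t)\ge0$ with $\liminf_{t\to\infty}V(t)=0$. Let $r>0$ and $\varepsilon(t)\ge0$. Then $V(t)\to0$ in each of the following cases.

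(a) $V$ is locally absolutely continuous, $\int_0^\infty\varepsilon\,dt<\infty$, and $\dot V(t)\le\varepsilon(t)$ for almost every $t$ with $V(t)<r$.

(b) Time is discrete, $\sum_t\varepsilon(t)<\infty$, and $V(t+1)-V(t)\le\varepsilon(t)$ whenever $V(t)<r$.

*Proof.* Let $E(s)$ be the integral, or sum, of $\varepsilon$ over $t\ge s$. Given $\eta\in(0,r)$, choose $s$ with $V(s)+E(s)<\eta$. If $V$ later reached $[\eta,\infty)$, it would do so at a first time $t$. The growth bound would then hold on $[s,t)$ and give $V(t)\le V(s)+E(s)<\eta$, a contradiction. So $V<\eta$ from time $s$ on. ∎

**Theorem 2** (containing [1, Theorem 4]). Under Assumptions 2 and 3, MAS (4) solves the CFP.

*Proof.* Take $w=\mathbf 1_n/n$. As before, choose $t_k\to\infty$ with $D(t_k)\to0$ and $x_i(t_k)\to p_i$ for all $i$. Then $f_i(p_i)=0$ and $\liminf V_{\mathbf p}=0$. We do not yet know that the $p_i$ coincide.

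For all states in some neighborhood of $\mathbf p$,

$$2\langle x_i-p_i,\,p_j-p_i\rangle\le\|x_j-x_i\|^2\qquad\text{for all }i,j. \tag{7}$$

Indeed, if $p_i=p_j$, the left side is zero. If $p_i\ne p_j$, the inequality is strict at the state $\mathbf p$, and so holds nearby.

By (5) and (7), there is $r>0$ such that $\dot V_{\mathbf p}\le D$ at almost every time with $V_{\mathbf p}<r$. Since $D$ is integrable, Lemma 3(a) gives $x_i(t)\to p_i$ for all $i$.

Finally, $\int_0^\infty a_{ij}\|x_j-x_i\|^2dt<\infty$ forces $p_i=p_j$ whenever $\int_0^\infty a_{ij}\,dt=\infty$. By Assumption 3, all the $p_i$ coincide. Their common value is a zero of every $f_i$, so it lies in $\mathbf X^*$. ∎

**Remark 2.** Theorem 4 of [1] also assumes $\phi_i(t)\to0$, which is not used here. For linear consensus, convergence together with agreement along edges of infinite total weight was proved in [3], under the more general condition of cut balance, by an argument that sorts the scalar states.

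## IV. Discrete-time distributed algorithm for solving CFPs

Let the graph be fixed, and put $W=I-hL$ with $h>0$. The discrete-time algorithm of [1] consists of an averaging step, a subgradient step and a relaxed projection step:

$$\begin{aligned}
y_i(t)&=\textstyle\sum_jW_{ij}x_j(t),\\
\xi_i(t)&=y_i(t)-\beta(t)s_i(t),\qquad s_i(t)\in\partial g_i^+(y_i(t)),\\
x_i(t+1)&=\xi_i(t)-\alpha(t)\big(\xi_i(t)-P_i\xi_i(t)\big).
\end{aligned} \tag{8}$$

As in [1], the subgradients are now assumed bounded.

**Assumption 4.** There is $K$ such that $\|s_i(t)\|\le K$ for all $i$ and $t$.

**Theorem 3** (containing [1, Theorem 5]). Let Assumption 4 hold, let the graph be strongly connected, and let $h\sum_ja_{ij}<1$ for all $i$. Suppose that

(a) $\alpha(t)\in[0,1]$ and $\sum_t\alpha(t)=\infty$;

(b) $\beta(t)\ge0$, $\sum_t\beta(t)=\infty$ and $\sum_t\beta(t)^2<\infty$.

Then MAS (8) solves the CFP.

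*Proof.* The matrix $W$ is non-negative with unit row sums. It satisfies $W_{ii}>0$, and $W_{ij}>0$ for every edge $(j,i)$. The vector $w$ of Lemma 1 satisfies $w^TW=w^T$.

Let $z\in X$, with no condition on $g_i(z)$. Expanding the squares, and using (2) in the second line and (3) in the third, we get

$$\begin{aligned}
\|y_i-z\|^2&=\textstyle\sum_jW_{ij}\big(\|x_j-z\|^2-\|x_j-y_i\|^2\big),\\
\|\xi_i-z\|^2&\le\|y_i-z\|^2+2\beta\big(g_i^+(z)-g_i^+(y_i)\big)+K^2\beta^2,\\
\|x_i(t+1)-z\|^2&\le\|\xi_i-z\|^2-(2\alpha-\alpha^2)\,d_i(\xi_i)^2 .
\end{aligned}$$

Add these lines, multiply by $w_i$ and sum over $i$. Since $2\alpha-\alpha^2\ge\alpha$,

$$V_z(t+1)-V_z(t)\le-Q-\alpha R+2\beta\,(G_z-G)+K^2\beta^2, \tag{9}$$

where $G_z=\sum_iw_ig_i^+(z)$ is a constant and

$$Q(t)=\sum_{i,j}w_iW_{ij}\|x_j-y_i\|^2,\qquad R(t)=\sum_iw_id_i(\xi_i)^2,\qquad G(t)=\sum_iw_ig_i^+(y_i).$$

*Centering at a solution.* For $z\in\mathbf X^*$ we have $G_z=0$. Summing (9) over time shows that the trajectory is bounded and that

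$$\sum_t\,(Q+\alpha R+2\beta G)<\infty. \tag{10}$$

Since $\sum_t\alpha=\infty$, there are times $t_k\to\infty$ along which $R\to0$ and every $x_i$ converges. Since $Q\to0$, we have $x_j-y_i\to0$ whenever $j=i$ or $(j,i)$ is an edge. Also $\|\xi_i-y_i\|\le K\beta\to0$. By connectivity, all the sequences $x_i(t_k)$, $y_i(t_k)$, $\xi_i(t_k)$ have the same limit $p$. Thus $\liminf V_p=0$, and $R(t_k)\to0$ gives $p\in X$.

*Centering at $p$.* There is $r>0$ such that

$$G_p\le2G(t)\qquad\text{whenever }V_p(t)<r. \tag{11}$$

This is trivial if $G_p=0$. Otherwise it follows from continuity of the $g_i^+$, because each $y_i$ is a convex combination of the $x_j$, which are close to $p$ when $V_p$ is small. By (9) with $z=p$,

$$V_p(t+1)-V_p(t)\le2\beta G+K^2\beta^2\qquad\text{whenever }V_p(t)<r .$$

The right side is summable by (10) and (b), so Lemma 3(b) gives $x_i(t)\to p$ for all $i$. Hence $G(t)\to G_p$. Since $\sum_t\beta G<\infty$ and $\sum_t\beta=\infty$, we get $G_p=0$. Therefore $p\in\mathbf X^*$. ∎

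**Remark 3.** Theorem 5 of [1] also assumes $\sum_t\alpha(t)^2<\infty$ and a bound on $h$ in terms of the eigenvalues of $L$. Neither is used here. The case $n=1$ gives the centralized result [1, Theorem 2].

**Remark 4.** The hypotheses, here and in [1], allow $\alpha(t)\beta(t)=0$ for all $t$. So (10) makes $R$ and $G$ small along two subsequences that may differ. The usual quasi-Fejér argument [12] needs one cluster point satisfying both kinds of constraint, and does not apply directly. Inequality (11) settles this point.

## V. A special case: CFPs with linear inequalities

Let agent $i$ hold the constraints $A_iz\le b_i$ and $z\in X_i$, and suppose that these constraints have a common solution. Consider

$$\dot x_i=\sum_ja_{ij}(t)(x_j-x_i)-\tau\big(A_i^T(A_ix_i-b_i)^++x_i-P_ix_i\big). \tag{12}$$

**Corollary 1** (containing [1, Theorem 6]). Under the graph hypotheses of Theorem 1 or Theorem 2, all states in (12) converge to one point satisfying every constraint.

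*Proof.* The scalar function $\frac12(u^+)^2$ is convex with derivative $u^+$. Hence $g_i(y)=\frac12\|(A_iy-b_i)^+\|^2$ is convex with gradient $A_i^T(A_iy-b_i)^+$. Moreover $g_i=g_i^+$, and $g_i(y)\le0$ exactly when $A_iy\le b_i$. So (12) is an instance of (4). ∎

## VI. Conclusions

The distributed convergence theorems of [1] have been proved from the subgradient and projection inequalities, a balancing vector and compactness. For a fixed graph in continuous time, it suffices to keep the disagreement term in the Lyapunov inequality. In the other two settings, the local bounds (7) and (11) show that a suitable cluster point captures the trajectory, and the finite total dissipation then identifies that point as a common solution. The arguments give no rate of convergence, and they rely on a balancing vector that does not change with time.
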